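\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GX}{\mathcal{G}_{\mathcal{X}}}
\newcommand{\Reg}{\mathrm{BLReg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Regret Proof for Fully First-Order\\ Online Non-Convex Bilevel Optimization}
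\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit F$^2$OBO, the fully first-order algorithm of Jia and Chen for online bilevel optimization with a strongly convex inner level. Their main theorem bounds its local regret by $O(\sum_{t\le T}t^{-2\tau}+V_T+H_{2,T})$. Here $\tau$ is the growth exponent of the penalty, $V_T$ is the variation of the objective, and $H_{2,T}$ is the squared drift of the inner solution. We give a short, self-contained proof that follows one number, the gradient residual of the inner loop. It uses neither the penalized value function nor the penalized minimizer, and it never bounds the regret in terms of itself. The argument also gives more for the same algorithm and parameters: $H_{2,T}$ can be replaced by $T^{-2\tau}H_{2,T}$, and two conditions on the parameters can be dropped. For $\tau>1/2$, F$^2$OBO therefore has regret $O(1+V_T)$ with $O(T\log T)$ gradient queries even when $H_{2,T}$ is linear in $T$.
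\end{abstract}

\section{Introduction}

In online bilevel optimization (OBO), a learner faces a different bilevel problem in every round. In round $t\in[T]$ it commits to a point $\vx_t$ of a closed convex set $\X\subseteq\R^{d_1}$, and then receives the functions $f_t$ and $g_t$ that define
\begin{align}
\min_{\vx\in\X}F_t(\vx):=f_t(\vx,\vy_t^*(\vx))\quad\text{s.t.}\quad \vy_t^*(\vx)=\operatorname*{argmin}_{\vy\in\R^{d_2}}g_t(\vx,\vy).\tag{P1}
\end{align}
Both functions are smooth, $g_t$ is strongly convex in $\vy$, and $F_t$ need not be convex.

The gradient of $F_t$ involves second derivatives of $g_t$, so most OBO algorithms query Hessian-vector products (HVPs). \citet{jia2026fully} showed that gradients suffice: their algorithm F$^2$OBO has local regret $O(1+V_T+H_{2,T})$ with $O(T\log T)$ gradient queries. Their proof is the only one we know of. It passes through a sequence of penalized problems, tracks two moving minimizers, and resolves a circular dependence between the tracking errors and the regret. We show that each of these steps can be avoided.

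\begin{table}[t]
\caption{Guarantees for the local regret in Eq.~\eqref{eq:reg}, with $V_T$ and $H_{2,T}$ as in Eq.~\eqref{eq:var}. The two F$^2$OBO rows use the same parameters, with $\tau>1/2$.}
\label{tab:1}
\centering\small
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm} & \textbf{Grad.\ Query} & \textbf{HVP Query} & \textbf{Local Regret Bound}\\
\midrule
AOBO \cite{jia2026achieving} & $O(T\log T+H_{2,T})$ & $O(T\log T)$ & $O(1+V_T)$\\
AF$^2$OBO \cite{jia2026fully} & $O(T^2+TH_{2,T})$ & None & $O(\log T+V_T)$\\
F$^2$OBO \cite{jia2026fully} & $O(T\log T)$ & None & $O(1+V_T+H_{2,T})$\\
\midrule
F$^2$OBO (Theorem~\ref{thm:main} below) & $O(T\log T)$ & None & $O(1+V_T+T^{-2\tau}H_{2,T})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

We prove the main theorem of \citet[Theorem 3.1]{jia2026fully} from two observations. First, the search direction of F$^2$OBO equals the hypergradient formula with the second derivatives averaged between the two inner iterates, plus a term linear in the inner-loop residual. One perturbation estimate then gives both the error of this direction and the smoothness of $F_t$.

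Second, the prescribed inner loop shrinks the residual by a factor $O(T^{-2\tau})$, while the penalty amplifies it by only $O(T^\tau)$. It is therefore enough to know that the starting residual of a round is, in mean square, at most a constant times one plus the drift. This follows from the boundedness of $\nabla F_t$, with no reference to the regret.

The resulting bound is stronger than the original one (Table~\ref{tab:1}). We take for granted only the implicit function theorem and textbook facts about smoothness, strong convexity and projections.

\subsection{Related Work}

\textbf{Bilevel Optimization.}
The smoothness of $F_t$ is due to \citet[Lemma 2.2]{ghadimi2018}, and our Lemma~\ref{lem:pert} is a form of their estimate. F$^2$OBO descends from the offline penalty methods of \citet{kwon2023} and \citet{chen2025}. Kwon et al.\ proved that the gradient of the value function with penalty $\lambda$ is within $O(1/\lambda)$ of the hypergradient \cite[Lemma 3.1]{kwon2023}, by a Taylor expansion at the inner solution. Our Lemma~\ref{lem:err} is a version of that bound for inexact inner iterates. \citet{zucchet2022} study estimators of this type as finite differences, also with inexact inner solutions. For implicit differentiation, error bounds in terms of residuals were given by \citet[Theorem 9]{ehrhardt2023}.

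\textbf{Online Bilevel Optimization.}
Local regret was introduced by \citet{hazan2017}. \citet{tarzanagh2024} and \citet{lin2023} studied window-averaged versions of it for OBO, and \citet{nazari2025} studied the unaveraged version used here. \citet{jia2026achieving} obtained regret $O(1+V_T)$ with HVPs and an adaptive inner loop, and proved a matching lower bound for hypergradient-based algorithms. The algorithm, the assumptions and the parameter schedule below are those of \citet{jia2026fully}.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Vectors carry the Euclidean norm and matrices the operator norm. We regard $\nabla^2_{\vx\vy}g_t$ as a $d_1\times d_2$ matrix. The following assumptions hold for every $t\in[T]$, with positive constants that do not depend on $t$.

\begin{assumption}\label{asm1}
The function $f_t$ is $L_{f,0}$-Lipschitz, its gradient is $L_{f,1}$-Lipschitz, and $|F_t|\le M$ on $\X$.
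\end{assumption}

\begin{assumption}\label{asm2}
The function $g_t$ is $\mu_g$-strongly convex in $\vy$, its gradient is $L_{g,1}$-Lipschitz, and $\nabla^2_{\vx\vy}g_t$ and $\nabla^2_{\vy\vy}g_t$ are $L_{g,2}$-Lipschitz.
\end{assumption}

We write
\[
\kappa_g:=\frac{L_{g,1}}{\mu_g},\qquad G:=(1+\kappa_g)L_{f,0},\qquad \ell:=(1+\kappa_g)\Big(L_{f,1}+\frac{L_{f,0}L_{g,2}}{\mu_g}\Big),\qquad L_F:=(1+\kappa_g)\ell .
\]
Expanding the product shows that $L_F$ is the constant of the same name in \cite{jia2026fully}.

\subsection{Hypergradient and Local Regret}

The implicit function theorem gives
\begin{equation}\label{eq:hyper}
\nabla F_t(\vx)=\Big(\nabla_\vx f_t-\nabla^2_{\vx\vy}g_t\,[\nabla^2_{\vy\vy}g_t]^{-1}\nabla_\vy f_t\Big)(\vx,\vy_t^*(\vx)),\qquad\text{so}\quad\|\nabla F_t(\vx)\|\le G .
\end{equation}
Let $\Pi_\X$ be the projection onto $\X$. For $\vx\in\X$, the gradient mapping $\GX(\vx,\vd,\gamma):=(\vx-\Pi_\X(\vx-\gamma\vd))/\gamma$ has norm at most $\|\vd\|$, because $\Pi_\X$ is non-expansive. The bilevel local regret is
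\begin{equation}\label{eq:reg}
\Reg(T):=\sum_{t=1}^T\|\GX(\vx_t,\nabla F_t(\vx_t),\gamma)\|^2 .
\end{equation}
With $h_t:=\sup_{\vx\in\X}\|\vy_t^*(\vx)-\vy_{t-1}^*(\vx)\|$, the variation of the environment is measured by
\begin{equation}\label{eq:var}
V_T:=\sum_{t=2}^T\sup_{\vx\in\X}|F_t(\vx)-F_{t-1}(\vx)|\qquad\text{and}\qquad H_{2,T}:=\sum_{t=2}^Th_t^2 .
\end{equation}

\section{The Regret of the Fully First-Order Algorithm}\label{sec:3}

\subsection{The Algorithm and Its Guarantee}

Algorithm~\ref{alg} recalls F$^2$OBO. Each round runs warm-started gradient descent on $g_t(\vx_t,\cdot)$ and on $(f_t+\lambda_tg_t)(\vx_t,\cdot)$, and forms a direction $\vd_t$ from the two outputs. We write the multiplier update $\lambda_{t+1}=(1+1/t)^\tau\lambda_t$ of \cite{jia2026fully} in closed form.

\begin{algorithm}[ht]
\caption{F$^2$OBO \cite{jia2026fully}}\label{alg}
\textbf{Input}: $\vx_1\in\X$, $\vy_1$, $\vz_1$, positive $\lambda_1$, $\tau$, $\alpha$, $\{\beta_t\}_{t=1}^T$, $\gamma$, and an integer $K$
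\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE play $\vx_t$ and observe $f_t,g_t$; set $\lambda_t=\lambda_1t^\tau$ and $(\vy,\vz)\leftarrow(\vy_t,\vz_t)$
\FOR{$k=1$ to $K$}
\STATE $\vz\leftarrow\vz-\alpha\nabla_\vy g_t(\vx_t,\vz)$
\STATE $\vy\leftarrow\vy-\beta_t\big(\nabla_\vy f_t(\vx_t,\vy)+\lambda_t\nabla_\vy g_t(\vx_t,\vy)\big)$
\ENDFOR
\STATE $(\vy_{t+1},\vz_{t+1})\leftarrow(\vy,\vz)$
\STATE $\vd_t\leftarrow\nabla_\vx f_t(\vx_t,\vy_{t+1})+\lambda_t\big(\nabla_\vx g_t(\vx_t,\vy_{t+1})-\nabla_\vx g_t(\vx_t,\vz_{t+1})\big)$
\STATE $\vx_{t+1}\leftarrow\Pi_\X(\vx_t-\gamma\vd_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm1} and~\ref{asm2}, let $\tau>0$, $\lambda_1\ge\frac{2L_{f,1}}{\mu_g}$, $\alpha\le\frac1{L_{g,1}}$, $\beta_t\le\frac1{\lambda_tL_{g,1}}$ and $\gamma\le\frac1{L_F}$. Suppose that $\rho\in(0,1)$, $c>0$ and $K$ satisfy
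\[
\rho\ge\max\Big\{1-\alpha\mu_g,\ 1-\frac{\beta_t\lambda_t\mu_g}{2}\Big\}\ \text{ for all }t\in[T],\qquad K\ge\frac{\ln c-2\tau\ln T}{\ln\rho}.
\]
Then the iterates of Algorithm~\ref{alg} satisfy
\[
\Reg(T)\le\frac{4M+2V_T}{\gamma}+C\Big(\sum_{t=1}^T\frac1{t^{2\tau}}+\frac{H_{2,T}}{T^{2\tau}}\Big).
\]
The constant $C$ depends only on $L_{f,0},L_{f,1},L_{g,1},L_{g,2},\mu_g,\lambda_1,c$ and the initial residual $r_1$ defined in Eq.~\eqref{eq:res}.
\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{jia2026fully} concludes that $\Reg(T)=O(\sum_tt^{-2\tau}+V_T+H_{2,T})$. It assumes all of the conditions above; its $\rho$ is the same contraction factor, specified in Lemmas C.2--C.4 there. It also requires
\[
\beta_t\le\frac1{2\lambda_tL_{g,1}},\qquad\gamma\le\frac1{2L_F},\qquad\gamma\le\frac1{16\kappa_g}\sqrt{\frac{1-\rho}{C_\lambda}},\qquad K\ge1-\frac{\ln2}{\ln\rho},
\]
for a constant $C_\lambda$. We relax the first two conditions by a factor of two and do not need the last two. Since $T^{-2\tau}\le1$, Theorem~\ref{thm:main} implies that result for every $\tau>0$.
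\end{remark}

\subsection{Discussion on the Proof and the Improved Bound}

The original proof imports five preliminary lemmas, among them the $O(1/\lambda)$ bias of the penalized value function. It unrolls one recursion for each inner sequence, and sums them using double sums and a Gamma integral. The resulting bound on the gradient error involves $\sum_t\|\vx_{t+1}-\vx_t\|^2$, and hence the gradient error and the regret themselves. Both are absorbed by taking $\gamma$ small.

That proof uses $\rho$ as the contraction factor of a \emph{squared} distance. In fact each inner step is a $\rho$-Lipschitz map, so $\rho$ contracts the distance itself, and also the gradient norm. The same $K$ thus provides a spare factor $T^{-\tau}$. If $r_t$ is the residual at the start of round $t$, our argument reduces to
\[
\|\vd_t-\nabla F_t(\vx_t)\|=O\big(t^{-\tau}+T^{-\tau}r_t\big)\qquad\text{and}\qquad r_{t+1}=O\big(1+h_{t+1}+T^{-\tau}r_t\big).
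\]
The crude constant term in the second estimate costs $O(T^{1-2\tau})$ regret in total, which the term $\sum_tt^{-2\tau}$ already covers.

For $\tau>1/2$ and $H_{2,T}=O(T^{2\tau})$, Theorem~\ref{thm:main} gives regret $O(1+V_T)$ with $K=O(\log T)$. For example, \citet[Section 4.2]{jia2026fully} motivate their adaptive variant AF$^2$OBO by an oscillating instance with $V_T=0$ and $H_{2,T}=4T-4$. Their bound for F$^2$OBO is linear on this instance, whereas ours is $O(1)$.

\section{Conclusion and Discussion}

Following the inner-loop residual gives a short proof of the regret bound for F$^2$OBO and reduces its drift term by a factor $T^{2\tau}$. The argument depends on the logarithmic length of the inner loop and on exact gradients. We have not treated the separate single-loop, adaptive and stochastic theorems of \cite{jia2026fully}.

\appendix

\section{Preliminary Lemmas}

Since $\nabla_\vy g_t(\vx,\vy_t^*(\vx))=0$, Assumption~\ref{asm2} gives
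\begin{equation}\label{eq:dist}
\mu_g\|\vy-\vy_t^*(\vx)\|\le\|\nabla_\vy g_t(\vx,\vy)\|\le L_{g,1}\|\vy-\vy_t^*(\vx)\| .
\end{equation}
At $\vy=\vy_t^*(\vx')$ the middle term is at most $L_{g,1}\|\vx-\vx'\|$, so $\vy_t^*$ is $\kappa_g$-Lipschitz.

\begin{lemma}\label{lem:pert}
Let $\vx\in\X$, and let $\va,\vb,A,B$ be averages of $\nabla_\vx f_t$, $\nabla_\vy f_t$, $\nabla^2_{\vx\vy}g_t$, $\nabla^2_{\vy\vy}g_t$, respectively. Each is taken over its own point or segment in $\X\times\R^{d_2}$, lying within distance $\delta$ of $(\vx,\vy_t^*(\vx))$. Then
\[
\|AB^{-1}\|\le\kappa_g\qquad\text{and}\qquad\|\va-AB^{-1}\vb-\nabla F_t(\vx)\|\le\ell\delta .
\]
In particular, $\nabla F_t$ is $L_F$-Lipschitz on $\X$.
\end{lemma}

\begin{proof}
The first bound holds because $\|A\|\le L_{g,1}$ and $B\succeq\mu_gI$. Let $\va_*,\vb_*,A_*,B_*$ be the four derivatives at $(\vx,\vy_t^*(\vx))$, and put $\vv:=B_*^{-1}\vb_*$. Then $\|\vv\|\le L_{f,0}/\mu_g$, and Eq.~\eqref{eq:hyper} reads $\nabla F_t(\vx)=\va_*-A_*\vv$. Hence
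\[
\va-AB^{-1}\vb-\nabla F_t(\vx)=\big[(\va-\va_*)-(A-A_*)\vv\big]-AB^{-1}\big[(\vb-\vb_*)-(B-B_*)\vv\big].
\]
Each bracket has norm at most $(L_{f,1}+L_{g,2}L_{f,0}/\mu_g)\delta$, which proves the second bound. For the last claim, evaluate all four derivatives at $(\vx',\vy_t^*(\vx'))$ and take $\delta=(1+\kappa_g)\|\vx-\vx'\|$.
\end{proof}

\section{Proof of Section~\ref{sec:3}}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. Let $\vp_t(\vy):=\nabla_\vy g_t(\vx_t,\vy)+\lambda_t^{-1}\nabla_\vy f_t(\vx_t,\vy)$. The residuals before and after the inner loop of round $t$ are
\begin{equation}\label{eq:res}
r_t:=\|\vp_t(\vy_t)\|+\|\nabla_\vy g_t(\vx_t,\vz_t)\|,\qquad r_t^+:=\|\vp_t(\vy_{t+1})\|+\|\nabla_\vy g_t(\vx_t,\vz_{t+1})\| .
\end{equation}
We also write
\[
e_t:=\|\vd_t-\nabla F_t(\vx_t)\|,\qquad\delta_t:=\|\vy_{t+1}-\vy_t^*(\vx_t)\|+\|\vz_{t+1}-\vy_t^*(\vx_t)\| .
\]
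The next three lemmas bound the regret by $e_t$, then $e_t$ by $r_t^+$, and then $r_t^+$ by $r_t$. The first is a standard estimate for inexact projected gradient steps (cf.\ \cite{ghadimi2016}), and the third is the classical contraction of gradient descent (cf.\ \cite{polyak1987}).

\begin{lemma}\label{lem:descent}
$\Reg(T)\le(4M+2V_T)/\gamma+\sum_{t=1}^Te_t^2$.
\end{lemma}

\begin{proof}
Let $m(\vu):=\langle\nabla F_t(\vx_t),\vu-\vx_t\rangle+\frac1{2\gamma}\|\vu-\vx_t\|^2$. Over $\X$, the point $\bar\vx:=\Pi_\X(\vx_t-\gamma\nabla F_t(\vx_t))$ minimizes $m$, and $\vx_{t+1}$ minimizes $m+\langle\vd_t-\nabla F_t(\vx_t),\cdot\rangle$. Both functions are $\frac1\gamma$-strongly convex, so
\begin{align*}
m(\bar\vx)&\le m(\vx_t)-\tfrac1{2\gamma}\|\vx_t-\bar\vx\|^2=-\tfrac\gamma2\|\GX(\vx_t,\nabla F_t(\vx_t),\gamma)\|^2,\\
m(\vx_{t+1})&\le m(\bar\vx)+e_t\|\bar\vx-\vx_{t+1}\|-\tfrac1{2\gamma}\|\bar\vx-\vx_{t+1}\|^2\le m(\bar\vx)+\tfrac\gamma2e_t^2 .
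\end{align*}
Since $F_t$ is $L_F$-smooth and $\gamma\le1/L_F$, we have $F_t(\vx_{t+1})-F_t(\vx_t)\le m(\vx_{t+1})$. Therefore
\[
\|\GX(\vx_t,\nabla F_t(\vx_t),\gamma)\|^2\le\tfrac2\gamma\big(F_t(\vx_t)-F_t(\vx_{t+1})\big)+e_t^2 .
\]
The differences on the right sum to $F_1(\vx_1)-F_T(\vx_{T+1})+\sum_{t=2}^T(F_t-F_{t-1})(\vx_t)\le2M+V_T$.
\end{proof}

\begin{lemma}\label{lem:err}
$\mu_g\delta_t\le r_t^++L_{f,0}/\lambda_t$ and $e_t\le\ell\delta_t+\kappa_g\lambda_tr_t^+$.
\end{lemma}

\begin{proof}
The first bound follows from Eq.~\eqref{eq:dist} at $\vy_{t+1}$ and $\vz_{t+1}$, together with $\|\nabla_\vy f_t\|\le L_{f,0}$. For the second, let $(\va,\vb):=\nabla f_t(\vx_t,\vy_{t+1})$. Let $A$ and $B$ be the averages of $\nabla^2_{\vx\vy}g_t(\vx_t,\cdot)$ and $\nabla^2_{\vy\vy}g_t(\vx_t,\cdot)$ over the segment from $\vz_{t+1}$ to $\vy_{t+1}$. With $\vu:=\lambda_t(\vy_{t+1}-\vz_{t+1})$, the fundamental theorem of calculus gives
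\[
\vd_t=\va+A\vu,\qquad\vs:=\lambda_t\big(\vp_t(\vy_{t+1})-\nabla_\vy g_t(\vx_t,\vz_{t+1})\big)=\vb+B\vu .
\]
Eliminating $\vu$, we obtain
\[
\vd_t=(\va-AB^{-1}\vb)+AB^{-1}\vs .
\]
The segment lies within distance $\delta_t$ of $\vy_t^*(\vx_t)$, and $\|\vs\|\le\lambda_tr_t^+$. Lemma~\ref{lem:pert} now gives the claim.
\end{proof}

\begin{lemma}\label{lem:contract}
$r_t^+\le\rho^Kr_t\le cT^{-2\tau}r_t$.
\end{lemma}

\begin{proof}
A $\vy$-step is the map $\Psi(\vy)=\vy-\eta\vp_t(\vy)$, where $\eta:=\beta_t\lambda_t\le1/L_{g,1}$. The Jacobian of $\vy-\eta\nabla_\vy g_t(\vx_t,\vy)$ is symmetric with eigenvalues in $[0,1-\eta\mu_g]$. The remaining term of $\Psi$ has Lipschitz constant at most $\eta L_{f,1}/\lambda_t\le\eta\mu_g/2$. So $\Psi$ is $\rho$-Lipschitz, and
\[
\eta\|\vp_t(\Psi(\vy))\|=\|\Psi(\vy)-\Psi(\Psi(\vy))\|\le\rho\|\vy-\Psi(\vy)\|=\rho\eta\|\vp_t(\vy)\| .
\]
The same argument applies to a $\vz$-step, with $\eta=\alpha$ and no $f_t$ term. Iterating $K$ times gives the first inequality. The second is the hypothesis on $K$.
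\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
Let $S_T:=\sum_{t=1}^Tt^{-2\tau}$ and
\[
C_1:=\frac{1+\ell}{\mu_g}\Big(c+\frac{L_{f,0}}{\lambda_1}\Big)+c\kappa_g\lambda_1,\qquad
C_2:=\frac{L_{f,0}}{\lambda_1}+L_{g,1}\Big(2+C_1+\frac{2(G+C_1)}{\ell}\Big).
\]
Under the hypotheses of Theorem~\ref{thm:main}, with $C:=\max\{4C_2^2G^2,\ 2C_1^2(1+2r_1^2+8C_2^2)\}$,
\[
\Reg(T)\le\frac{4M+2V_T}{\gamma}+C\big(S_T+T^{-2\tau}H_{2,T}\big).
\]
\end{theorem}

\begin{proof}
Note that $T^{1-2\tau}\le S_T$. If $T^\tau<2C_2$, then Eq.~\eqref{eq:hyper} already gives $\Reg(T)\le G^2T\le4C_2^2G^2S_T$. So assume $T^\tau\ge2C_2$.

By Lemma~\ref{lem:contract} and $\lambda_t\le\lambda_1T^\tau$, we have $r_t^+\le cT^{-\tau}r_t$ and $\lambda_tr_t^+\le c\lambda_1T^{-\tau}r_t$. Lemma~\ref{lem:err} then yields
\begin{equation}\label{eq:key}
\delta_t+e_t\le C_1\big(t^{-\tau}+T^{-\tau}r_t\big).
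\end{equation}

Next we bound $r_{t+1}$ for $t<T$. The outer step has length at most $\gamma\|\vd_t\|\le(G+e_t)/L_F$, and $\kappa_g/L_F\le1/\ell$. Hence
\[
\|\vy_{t+1}^*(\vx_{t+1})-\vy_t^*(\vx_t)\|\le h_{t+1}+\kappa_g\|\vx_{t+1}-\vx_t\|\le h_{t+1}+\frac{G+e_t}{\ell}.
\]
Apply Eq.~\eqref{eq:dist} to $g_{t+1}(\vx_{t+1},\cdot)$ at $\vy_{t+1}$ and $\vz_{t+1}$. The triangle inequality and Eq.~\eqref{eq:key} give
\[
r_{t+1}\le\frac{L_{f,0}}{\lambda_1}+L_{g,1}\Big(\delta_t+2h_{t+1}+\frac{2(G+e_t)}{\ell}\Big)\le C_2\big(1+h_{t+1}+T^{-\tau}r_t\big)\le\frac{r_t}2+C_2(1+h_{t+1}).
\]
Thus $r_{t+1}^2\le\frac12r_t^2+4C_2^2(1+h_{t+1}^2)$, and summing over $t<T$ gives
\[
\sum_{t=1}^Tr_t^2\le2r_1^2+8C_2^2(T+H_{2,T}).
\]
Finally, by Eq.~\eqref{eq:key} and $T^{-2\tau}\le T^{1-2\tau}\le S_T$,
\[
\sum_{t=1}^Te_t^2\le2C_1^2\Big(S_T+T^{-2\tau}\sum_{t=1}^Tr_t^2\Big)\le C\big(S_T+T^{-2\tau}H_{2,T}\big).
\]
The theorem follows from Lemma~\ref{lem:descent}.
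\end{proof}

\end{document}
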